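# The MAXQ Method with a Price on Time: Convergence for Total and Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Dietterich proved that MAXQ-Q converges to a recursively optimal policy for total reward, assuming that its tables stay bounded and that ties within a subtask are invisible to its parents. This paper proves convergence without either assumption, for a class of objectives that includes both total reward and average reward per step. Under average reward, every subtask depends on the gain of the whole hierarchy, so the problem cannot be solved from the leaves upward. We show that the only solution may randomize at every level below the root. We then add one learned number to MAXQ-Q and prove that, with Boltzmann exploration, the policy converges with probability 1 to a single recursively gain-optimal policy. The hierarchy may have any depth, and all levels learn at once. Finally, we show that with a simulator an $\epsilon$-accurate solution can be learned from a number of samples that is nearly linear in the depth, the table size, and $1/\epsilon^2$.

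## 1 Introduction

The central result of Dietterich (1998), his Theorem 3, states that MAXQ-Q converges with probability 1 to a *recursively optimal* policy, in which each subtask is optimal given its descendants. The theorem has three limitations: (a) all locally optimal policies of a subtask must produce the same transition probabilities, (b) boundedness of the tables is assumed, and (c) it does not cover average reward per step, the objective with which the Taxi problem was introduced.

Later research falls into three groups. The first keeps total or discounted reward. Dietterich (2000) adds state abstraction and replaces (a) by an assumption that ties are broken in a fixed order in the limit. Jong and Stone (2008) analyze a model-based variant. For two levels, Manenti and Iannelli (2025) prove convergence of discounted Feudal Q learning, and Jonsson, Kaufmann, Tedeschi, and Steccanella (2026) give sample bounds under conditions that imply (a).

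The second group treats average reward with the subtask policies fixed in advance. Here both convergence (Wan, Naik, & Sutton, 2021; Wan, Yu, & Sutton, 2024) and rates (Saha, Deb, Jonsson, & Basu, 2026) are known.

The third group learns the subtasks under average reward. Seri and Tadepalli (2002) introduced *recursive gain-optimality*, in which every subtask pays for its time at the gain of the whole hierarchy, and tested model-based algorithms for it. Ghavamzadeh and Mahadevan (2007) gave model-free algorithms for related criteria and left convergence open. Infante, Jonsson, and Gómez (2024) describe simultaneous learning of the levels under average reward as an open question, and they address it for linearly-solvable problems. We know of no convergence theorem in this group for general Markov decision problems.

This paper supplies such a theorem for recursive gain-optimality. It removes (a), (b), and (c) together. In exchange, we prescribe a family of exploration and learning-rate schedules, and we prove that some restriction on exploration is necessary.

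Section 2 presents an example and defines the problem. Section 3 shows that randomization is needed and describes what the MAXQ tables represent at a positive temperature. Section 4 gives the algorithm and the main theorem. Section 5 proves a finite-sample bound.

## 2 The MAXQ Hierarchy with a Price on Time

Consider a taxi that receives $-1$ per step. Its Navigate subtask can reach the front door of a hotel in two steps or the back door in one. The root calls Navigate and then receives a tip, which is $+1$ at the front and $-1/2$ at the back. MAXQ-Q learns to use the back door, which yields $-3/2$ per step.

To pursue average reward, we subtract the gain $g$ from the reward for each step. At $g=-3/2$ each step has positive net reward, so Navigate prefers the front door. The front door yields $g=-1/2$, and at that value Navigate prefers the back door. Neither policy is consistent with its own gain. The only consistent policy uses the front door with probability $1/3$ and has $g=-1$.

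In general, we have a finite set of states and a finite acyclic MAXQ graph. Leaves have level 0, and a composite node lies one level above its highest child. The root has level $D$. Executing a leaf $a$ in state $s$ produces a next state, a reward $r\in[-1,1]$, and a *duration* $d\in[0,1]$, whose joint law depends only on $(s,a)$.

A composite node $i$ has active states $S_i$ and terminal states $T_i$. In $s\in S_i$, it calls a child from a nonempty set $A_i(s)$ of children that are primitive or active in $s$. The child runs until it terminates in some state $s'$. Node $i$ then receives its share $R_i(s'|s,a)$ of the reward and a private pseudo-reward $\tilde R_i(s')$, which is zero outside $T_i$. Both lie in $[-1,1]$. We keep in $S_i$ only the states in which node $i$ can be asked to act when all choices are made uniformly at random.

A *hierarchical policy* $\pi$ specifies a distribution $\pi_i(\cdot|s)$ on each $A_i(s)$. Let $P^\pi(s'|s,a)$ be the probability that $a$, called in $s$, returns in $s'$. An episode draws a state from a fixed distribution and runs the root to termination. It is also charged a fixed duration $d_0\in[0,1]$. Let $\rho(\pi)$ and $\tau(\pi)$ be its expected total reward and duration. The *gain* of $\pi$ is $\rho(\pi)/\tau(\pi)$. Two cases are of particular interest:

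- If $d\equiv0$ and $d_0=1$, the gain is the total reward per episode.
- If $d\equiv1$ and $d_0=0$, the gain is the average reward per step. A continuing task can be put in this form by starting a new episode whenever the root has control in a reference state.

We make two assumptions throughout. First, there is an integer $H\ge2$ such that, from any state and any stack of pending calls, the expected number of returns needed to empty the stack is at most $H$, however the children are chosen. If the end of an episode terminates every subtask, this follows from Dietterich's assumption that all deterministic policies are proper. Indeed, that assumption bounds the expected number of primitive steps under all history-dependent policies (Bertsekas & Tsitsiklis, 1996, Chapter 2), and at most $D+1$ returns follow each step. Second, $\tau(\pi)\ge\tau_{\min}>0$ for all $\pi$. This is automatic in both cases above.

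At *price* $g$, the net reward of a leaf is $r-gd$. Let $V_i^{\pi,g}(s)$ be the expected net reward of executing $i$ from $s$, counting the shares of $i$ and its descendants but no pseudo-rewards. Let $C_i^{\pi,g}(s,a)$ be the corresponding completion function, which counts the share $R_i$ for the call to $a$ and everything after it.

The *local problem* of node $i$ has transitions $P^\pi(s'|s,a)$ and rewards $V_a^{\pi,g}(s)+R_i(s'|s,a)+\tilde R_i(s')$. Let $U_i^{\pi,g}(s,a)$ be its optimal action values. They depend only on $g$ and the policies below $i$. Define the *defect* of node $i$ and the *surplus* of the hierarchy by

$$\mathrm{def}_i(\pi,g)=\max_{s\in S_i}\sum_a\pi_i(a|s)\Big[\max_{a'}U_i^{\pi,g}(s,a')-U_i^{\pi,g}(s,a)\Big], \tag{1}$$

$$F(\pi,g)=\rho(\pi)-g\,\tau(\pi). \tag{2}$$

We call $(\pi,g)$ *recursively gain-optimal* if all defects and the surplus are zero. That is, every node solves its local problem, and the price equals the gain. This is Seri and Tadepalli's criterion, with randomization and pseudo-rewards allowed. When $d\equiv0$, the price drops out of the local problems and we recover recursive optimality.

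## 3 Representation Theorems

The difficulty in the hotel example can occur at every level at once.

**Theorem 1** *For every $D\ge2$, there is a hierarchy of depth $D$ with deterministic actions, unit durations, and no pseudo-rewards that has the following properties. At price 0, it has a unique recursively optimal policy, which is deterministic. It has exactly one recursively gain-optimal policy, and in that policy every composite node below the root mixes two actions with probabilities $1/3$ and $2/3$.*

**Proof:** Number the composite nodes by level. Every primitive step has reward $-1$, we take $d_0=0$, and all composite nodes are entered in the same state. Each node $\ell<D$ has its own front and back exits.

Node 1 reaches its front exit in two steps or its back exit in one. A node $1<\ell<D$ can step directly to its back exit. Alternatively, it can call node $\ell-1$, receive a tip, and step to its front exit. The tip is $1$ or $-1/2$ according to whether node $\ell-1$ used its front or back exit. The root calls node $D-1$, receives the same kind of tip, and stops.

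Put $z=-1-g$. Let $x_\ell$ be the probability that node $\ell$ chooses its front exit, and let $\Gamma_\ell$ be the advantage of that choice. The value of node $\ell$ is $z+x_\ell\Gamma_\ell$, so

$$\Gamma_1=z,\qquad \Gamma_{\ell+1}=z+x_\ell\Gamma_\ell+(3x_\ell-1)/2 .$$

The last term $\Gamma_D$ of this recursion is the surplus. Local optimality means that $x_\ell=1$ if $\Gamma_\ell>0$ and $x_\ell=0$ if $\Gamma_\ell<0$. Hence $z\ge0$ and $\Gamma_\ell>0$ imply $\Gamma_{\ell+1}>0$, while $z\le0$ and $\Gamma_\ell<0$ imply $\Gamma_{\ell+1}<0$.

At price 0, every $\Gamma_\ell$ is therefore negative. The condition $\Gamma_D=0$ forces first $z=0$, then $\Gamma_\ell=0$ for all $\ell$, and then $x_\ell=1/3$ for all $\ell<D$. These values satisfy all the conditions. **End of Proof.**

Dietterich allows any exploration policy that is greedy in the limit with infinite exploration. Theorem 1 shows that this freedom cannot extend to average reward. Under $\epsilon$-greedy exploration with $\epsilon\to0$ and ordered or uniform tie-breaking, $x_\ell$ can accumulate only at $0$, $1/2$, or $1$, whatever the update rule.

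To work with randomized policies we need some estimates. The *distance* between $(\pi,g)$ and $(\pi',g')$ is the largest of $|g-g'|$ and the total variation distances between $\pi_i(\cdot|s)$ and $\pi_i'(\cdot|s)$. Put $\gamma=1-1/H$.

**Lemma 1** *Let $G\ge1$, $B=(3+G)H$, and $L=3BH$.*

*(a) The number $N$ of calls in an execution satisfies $\Pr(N>2kH)\le2^{-k}$ for $k=1,2,\ldots$*

*(b) There are weights $w_i(s)\in[1,H]$ such that, for all $\pi$, $s\in S_i$, and $a\in A_i(s)$,*
$$\sum_{s'\in S_i}P^\pi(s'|s,a)w_i(s')\le w_i(s)-1\le\gamma w_i(s).$$

*(c) $P^\pi(\cdot|s,a)$ is $H$-Lipschitz in $\pi$ in total variation. For $|g|\le G$, the functions $V^{\pi,g}$, $C^{\pi,g}$, and $U^{\pi,g}$ are bounded by $B$, and they and $F$ are $L$-Lipschitz in $(\pi,g)$.*

**Proof:** For (a), apply Markov's inequality after every $2H$ returns.

For (b), let $w_i(s)$ be the supremum, over history-dependent rules, of the expected number of choices that node $i$ makes when invoked in $s$. One available rule calls $a$, follows $\pi$ until $a$ returns, and then comes arbitrarily close to the supremum. This gives the inequality.

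For (c), each return contributes at most $2+G$ in absolute value, and the pseudo-reward contributes at most 1. So the expected absolute reward remaining from any point is at most $B$. Couple executions of two policies at distance $\eta$ so that each choice agrees with probability at least $1-\eta$. They separate with probability at most $H\eta$, so their values differ by at most $2BH\eta$. Changing the price by $\eta$ adds at most $(H+1)\eta$. For $U_i$, apply this to each fixed policy of node $i$ and take the maximum. **End of Proof.**

We use the tables of MAXQ-Q: $V_a(s)$ at the leaves, and $\tilde C_i(s,a)$ and $C_i(s,a)$ at the composite nodes. Collect them in a vector $\theta$. Given an inverse temperature $\kappa\ge1$, define from the leaves upward

$$\tilde Q_i(s,a)=V_a(s)+\tilde C_i(s,a),\qquad \pi_i(a|s)\propto\exp\big(\kappa\tilde Q_i(s,a)\big), \tag{3}$$

$$\tilde V_i(s)=\max_a\tilde Q_i(s,a),\qquad V_i(s)=\sum_a\pi_i(a|s)\,[V_a(s)+C_i(s,a)], \tag{4}$$

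with $\tilde V_i=V_i=0$ on $T_i$. A call to $a$ that starts in $s$ and returns in $s'$ supplies the following targets:

$$\begin{aligned}
&r-gd &&\text{for } V_a(s),\ a\text{ primitive},\\
&\tilde R_i(s')+R_i(s'|s,a)+\tilde V_i(s') &&\text{for } \tilde C_i(s,a),\\
&R_i(s'|s,a)+V_i(s') &&\text{for } C_i(s,a).
\end{aligned}\tag{5}$$

Let $\Phi(\theta,g,\kappa)$ be the vector of expected targets when calls follow the policy (3).

Divide $\theta$ into *blocks* $\theta^1,\theta^2,\ldots$, one per table. Order them by level, with $\tilde C_i$ before $C_i$. On the blocks of node $i$ use the norm $\|x\|=\max_{s,a}|x(s,a)|/w_i(s)$, and at the leaves use the maximum norm. Block $\Phi^j$ depends only on $g$, $\kappa$, and $\theta^1,\ldots,\theta^j$. It has three further properties.

**(P1)** $\Phi^j$ is a $\gamma$-contraction in $\theta^j$. This follows from Lemma 1(b), because the policies appearing in $\Phi^j$ are determined by earlier blocks.

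**(P2)** Each target in block $j$ is at most $K(1+|g|+\sum_{j'\le j}\|\theta^{j'}\|)$ in absolute value, with $K$ independent of $\kappa$. This holds because (4) takes only maxima and averages.

**(P3)** For $(\theta,g)$ in a bounded set and $1\le\kappa\le\bar\kappa$, the policy (3) and $\Phi$ are Lipschitz in $(\theta,g,\kappa)$ with constant $O(\bar\kappa^D)$. Each level of (3) and (4) contributes a factor $O(\bar\kappa)$, and Lemma 1(c) handles $P^\pi$.

Call a set or function *definable* if it can be described by a first-order formula over the reals using real constants, $+$, $\times$, $<$, and $\exp$.

**Theorem 2** *For every $g$ and $\kappa\ge1$, the map $\Phi(\cdot,g,\kappa)$ has a unique fixed point $\theta^*(g,\kappa)$. If $\pi^*=\pi^*(g,\kappa)$ is its policy, then the fixed point has $V=V^{\pi^*,g}$, $C=C^{\pi^*,g}$, and $\tilde Q=U^{\pi^*,g}$. The maps $\theta^*$ and $\pi^*$ are definable. For bounded $g$ and $\kappa\le\bar\kappa$, they are bounded independently of $\bar\kappa$ and Lipschitz with a constant polynomial in $\bar\kappa$.*

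**Proof:** Existence and uniqueness follow from (P1), one block at a time. The leaf values are correct by (5). Suppose the values of the children of $i$ are correct. Then the equation for $\tilde C_i$ is the optimality equation of the local problem, and the equation for $C_i$ evaluates $\pi_i^*$. This identifies the fixed point, and Lemma 1(c) bounds it.

The probabilities $P^\pi$ are absorption probabilities of a finite chain on pairs of stacks and states, so they are the unique solution of a linear system. Hence $\Phi$ is definable, and so are its unique fixed point and the associated policy.

If a $\gamma$-contraction is perturbed by $\eta$ at its fixed point, the fixed point moves by at most $\eta/(1-\gamma)$. Applying this to each block with (P3) gives the Lipschitz bound. **End of Proof.**

## 4 A Convergent Learning Algorithm

Our algorithm, MAXQ-G, starts from arbitrary tables $\theta_1$ and an arbitrary price $g_1$. In episode $t$ it performs three steps.

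1. It executes the policy $\pi_t$ obtained from $\theta_t$ and $\kappa_t$ by (3), and records the total reward $\rho_t$ and total duration $\tau_t$.

2. For each table entry $e$ of each node $i$, it finds the first call in the episode that supplies a target for $e$. If there is one, it computes that target $Y_t(e)$ from $\theta_t$, $g_t$, and $\kappa_t$, and sets
$$\theta_{t+1}(e):=(1-\alpha_t(i))\,\theta_t(e)+\alpha_t(i)\,Y_t(e). \tag{6}$$
Other entries are unchanged.

3. It updates the price:
$$g_{t+1}:=g_t+(\rho_t-g_t\tau_t)/t. \tag{7}$$

Apart from the price, this differs from MAXQ-Q in two ways. Updates are made once per episode, and $C_i$ evaluates the Boltzmann policy instead of the greedy one. The use of a slowly learned price over a shortest path learner comes from the flat algorithm of Abounadi, Bertsekas, and Borkar (2001).

State abstraction is permitted. The entries of a table may be grouped into cells that share one stored number, which is updated from the first call for any entry of the cell. We require the grouping to be *exact*: $\Phi(\theta,g,\kappa)$ must be constant on cells whenever $\theta$ is. Full-state tables are exact. So is the "funnel" abstraction that groups states from which a child has the same exit distribution under every policy and yields the same shares $R_i$.

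The schedules are deterministic. We take $\kappa_t=(1+\log t)^\nu$ with $0<\nu<1$. The learning rates lie in $(0,1]$ and satisfy, for all large $t$,

$$t^{-p}\le\alpha_t(i)\le t^{-q},\qquad \tfrac12<q\le p<1. \tag{8}$$

All levels may use the same rate, and the algorithm need not know $H$ or $\tau_{\min}$.

**Theorem 3** *Under the two assumptions of Section 2, with an exact grouping and the schedules above, the following holds with probability 1. The sequences $\theta_t$, $\pi_t$, and $g_t$ of MAXQ-G converge. The limit $(\pi,g)$ is recursively gain-optimal, and the limiting tables represent $V^{\pi,g}$, $C^{\pi,g}$, and $U^{\pi,g}$. The realized reward rate $\sum_{u\le t}\rho_u/\sum_{u\le t}\tau_u$ converges to $g$.*

Convergence of the price alone would not prove this. In Theorem 1, the limiting price makes the subtasks indifferent, so vanishing changes in $g_t$ can cause large changes in $\pi_t$. The main task is to exclude such oscillation.

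We use Wilkie's (1996) theorem that the real field with exponentiation is o-minimal, through two standard consequences (van den Dries, 1998, Chapter 3).

**(O1)** A definable function on a half-line $(t_0,\infty)$ is eventually monotone.

**(O2)** Given finitely many definable subsets of $(t_0,\infty)\times[l,r]$, there are definable functions $l=u_0(t)<\cdots<u_n(t)=r$, defined for all large $t$, with the following property. Each graph of a $u_k$, and each open band between consecutive graphs, is either contained in or disjoint from each of the given sets.

Solutions of tame scalar differential equations are known not to oscillate (see Rosenlicht, 1983). Davis, Drusvyatskiy, Kakade, and Lee (2020) have applied o-minimality to stochastic subgradient methods. The next lemma is a non-oscillation result for a perturbed recursion, observed through an increasingly steep function.

**Lemma 2** *Let $f$ and $h$ be definable functions on $[1,\infty)\times\mathbb R$. Suppose that $g_t\in[-G,G]$ and*
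$$g_{t+1}=g_t+f(t,g_t)+\zeta_t,$$
*where $f(t,g_t)=O(1/t)$ and $\sum_{k\ge t}\zeta_k=O(t^{-c})$ for some $c\in(0,1]$. Suppose that for $|g|\le G$, the function $h$ is bounded and is Lipschitz in $g$ with a constant $\Lambda(t)$ polynomial in $\log t$. Then $h(t,g_t)$ converges.*

**Proof:** Suppose not. Then there are $h_1<h_2$ such that $(t,g_t)$ visits both $\{h<h_1\}$ and $\{h>h_2\}$ infinitely often. Apply (O2) to these sets. Each contains a graph or band that is visited infinitely often, and one of these two pieces lies below the other. Let $u(t)$ be the upper boundary of the lower piece.

By the Lipschitz bound, the pieces are at least $(h_2-h_1)/\Lambda(t)$ apart. For large $t$ this exceeds $\sigma(t)=t^{-c/2}$. Therefore

$$y_t=\frac{g_t-u(t)}{\sigma(t)}$$

is at most 0 infinitely often and at least 1 infinitely often. It satisfies $y_{t+1}=y_t+\phi(t,y_t)+\zeta_t/\sigma(t+1)$, where

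$$\phi(t,y)=\frac{\sigma(t)y+u(t)-u(t+1)+f\big(t,u(t)+\sigma(t)y\big)}{\sigma(t+1)}-y$$

is definable. The series $\sum_t\zeta_t/\sigma(t+1)$ converges by summation by parts, since $\sum_t t^{-c}\,t^{c/2-1}<\infty$.

The function $u$ is bounded and eventually monotone, so $|u(t+1)-u(t)|$ is summable. This difference is itself eventually monotone by (O1), so it is $o(1/t)$. Also $\zeta_t=O(t^{-c})$. It follows that

$$y_{t+1}=(1+o(1))\,y_t+o(1). \tag{9}$$

Now apply (O2) to $\{\phi\ge0\}$ with $y\in[0,1]$. The boundary functions converge by (O1), so some band has positive limiting width. Hence there is a fixed interval $[y^-,y^+]\subset(0,1)$ of positive length on which either $\phi(t,\cdot)\ge0$ for all large $t$, or $\phi(t,\cdot)<0$ for all large $t$.

In the first case, consider downward crossings. There are arbitrarily late times $n\le v$ with $y_{n-1}>y^+$, $y_v<y^-$, and $y_t\in[y^-,y^+]$ for $n\le t<v$. By (9), $y_n\ge y^+-o(1)$. Therefore

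$$y_v\ge y_n+\sum_{t=n}^{v-1}\frac{\zeta_t}{\sigma(t+1)}\ge y^+-o(1),$$

which contradicts $y_v<y^-$. In the second case, the same argument applies to upward crossings. **End of Proof.**

We also need two elementary inequalities. If $0\le c_n\le\cdots\le c_{v-1}$, summation by parts gives

$$\Big|\sum_{u=n}^{v-1}c_u\xi_u\Big|\le c_{v-1}\max_{n\le k<v}\Big|\sum_{u=k}^{v-1}\xi_u\Big|. \tag{10}$$

If $x_{u+1}=(1-\lambda_u)x_u+\lambda_ub_u+\xi_u$ with $\lambda_u\in[0,1]$, then unrolling the recursion and using (10) gives

$$|x_v|\le|x_n|\prod_{u=n}^{v-1}(1-\lambda_u)+\max_{n\le u<v}|b_u|+\max_{n\le k<v}\Big|\sum_{u=k}^{v-1}\xi_u\Big|. \tag{11}$$

**Proof of Theorem 3:** Write $E_t$ for expectation given the history before episode $t$. We repeatedly use the fact that a series of square-integrable martingale differences converges almost surely on the event that their conditional variances have a finite sum. All variables below are square-integrable by Lemma 1(a), (P2), and induction on $t$. Statements about sample paths hold with probability 1. The symbol $K$ denotes deterministic constants, and $K'$ and the $O(\cdot)$ notation allow dependence on the path.

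*Step 1: The price is bounded.* Put $Z_t=\rho_t-g_t\tau_t$. Then $E_tZ_t=F(\pi_t,g_t)$, and $E_tZ_t^2\le K(1+g_t^2)$ by Lemma 1(a). All gains are at most $G_0=2H/\tau_{\min}$ in absolute value, so $E_tZ_t$ and $g_t$ have opposite signs when $|g_t|>G_0$.

Let $\psi(g)=1+\max(|g|-G_0,0)^2$. Since $\psi(g+x)\le\psi(g)+\psi'(g)x+x^2$, we have

$$E_t\psi(g_{t+1})\le(1+K/t^2)\,\psi(g_t).$$

Thus $\psi(g_t)/\prod_{u<t}(1+K/u^2)$ is a nonnegative supermartingale, and $g_t$ is bounded.

*Step 2: The tables are bounded.* We use a rescaling argument in the manner of Tsitsiklis (1994). Let $p_t(e)$ be the conditional probability that entry $e$ is updated in episode $t$. The call used for the update begins at a stopping time. By the Markov property and exactness, its target has conditional mean $\Phi(\theta_t,g_t,\kappa_t)(e)$. Suppressing the node index and putting $\lambda_t(e)=\alpha_tp_t(e)$, we obtain

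$$\theta_{t+1}(e)=(1-\lambda_t(e))\,\theta_t(e)+\lambda_t(e)\,\Phi(\theta_t,g_t,\kappa_t)(e)+\alpha_tM_t(e), \tag{12}$$

where $E_tM_t(e)=0$.

Fix a block $j$, and assume that the earlier blocks are bounded. Define

$$\mu_t=1+\max_{u\le t}\Big(|g_u|+\sum_{j'\le j}\|\theta_u^{j'}\|\Big),\qquad X_t=\max_{u\le t}\|\theta_u^j\|.$$

Then $\mu_t\le X_t+K'$. By (P2), $|M_t(e)|\le K\mu_t$ in this block, so $\sum_t\alpha_tM_t(e)/\mu_t$ converges. Choose $n$ so that, for every $e$ in the block, all sums of consecutive terms from $n$ onward are at most $\eta=(1-\gamma)/2$ in absolute value. Since $\mu_t$ is nondecreasing, (10) gives $|\sum_{u=k}^{v-1}\alpha_uM_u(e)|\le\eta\mu_v$ for $n\le k<v$.

By (P1) and (P2), $\|\Phi^j(\theta_u,g_u,\kappa_u)\|\le\gamma\|\theta_u^j\|+K'$. Applying (11) to (12) at all times from $n$ to $v$ yields

$$X_v\le X_n+\gamma X_v+K'+\eta(X_v+K').$$

Because $\gamma+\eta<1$, the block is bounded. By induction, all blocks are bounded.

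*Step 3: The tables track the moving fixed point.* Call a sequence *small* if it is $O(t^{-c})$ for some $c>0$. Write $\theta_t^*=\theta^*(g_t,\kappa_t)$ and $\pi_t^*=\pi^*(g_t,\kappa_t)$. We show that $\theta_t-\theta_t^*$ is small. Fix $p'\in(p,1)$ and consider the window $J_t=[t-t^{p'},t]$. We begin with three observations.

First, by Step 2, every choice in episode $t$ has probability at least $e^{-K'\kappa_t}=t^{-o(1)}$. Each entry is reached by some fixed finite sequence of choices and positive-probability transitions. Hence $p_t(e)\ge t^{-o(1)}$ and $\lambda_t(e)\ge t^{-p-o(1)}$.

Second, $\sum_uu^c\alpha_uM_u(e)$ converges for $0<c<q-1/2$. By summation by parts, the tails of $\sum_u\alpha_uM_u(e)$ are $O(t^{-c})$.

Third, Lemma 1(a) and the Borel–Cantelli lemma show that episode $t$ contains $O(\log t)$ calls. So $g_u$ and $\kappa_u$ vary by $O(t^{p'-1}\log t)$ over $J_t$. By Theorem 2, $\max_{u,v\in J_t}|\theta_u^*(e)-\theta_v^*(e)|$ is small.

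Now fix a block, and assume that the errors in the earlier blocks are small. Let $\Delta_u$ be the restriction of $\theta_u-\theta_u^*$ to this block. By (12), each entry satisfies $\Delta_{u+1}=(1-\lambda_u)\Delta_u+\lambda_ub_u+\xi_u$, where

$$b_u=\Phi(\theta_u,g_u,\kappa_u)-\Phi(\theta_u^*,g_u,\kappa_u),\qquad \xi_u=\alpha_uM_u+\theta_u^*-\theta_{u+1}^*.$$

There is a small sequence $\epsilon_t$ with the following two properties on $J_t$. By (P1) and (P3), $\|b_u\|\le\gamma\|\Delta_u\|+\epsilon_t$. By the second and third observations, every sum of consecutive $\xi_u$ has norm at most $\epsilon_t$, since the $\theta^*$ terms telescope.

Divide $J_t$ into $n=\lceil\log t\rceil$ nearly equal pieces with integer endpoints $t_1<\cdots<t_{n+1}=t$. By the first observation, over each piece

$$\prod_u(1-\lambda_u(e))\le\exp\big(-t^{p'-p-o(1)}\big)\le1/t$$

for large $t$. Put $W_k=\max_{t_k\le u\le t}\|\Delta_u\|$, which is at most $K'$. Applying (11) from time $t_k$ gives $W_{k+1}\le K'/t+\gamma W_k+2\epsilon_t$. Therefore

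$$\|\Delta_t\|=W_{n+1}\le K'\gamma^n+H(K'/t+2\epsilon_t),$$

which is small. This completes the induction. By (P3), $\pi_t-\pi_t^*$ is also small.

*Step 4: The sequences converge.* Regard $\kappa_t$ as a function of real $t$, and let $f(t,g)=F(\pi^*(g,\kappa_t),g)/t$. This function is definable. Equation (7) becomes $g_{t+1}=g_t+f(t,g_t)+\zeta_t$, where

$$\zeta_t=\frac{Z_t-E_tZ_t}{t}+\frac{F(\pi_t,g_t)-F(\pi_t^*,g_t)}{t}.$$

The series $\sum_tt^{-3/4}(Z_t-E_tZ_t)$ converges, so the first term has tail sums $O(t^{-1/4})$. The second term is $O(t^{-1-c})$ for some $c>0$, by Step 3 and Lemma 1(c).

By Theorem 2, we may apply Lemma 2 with $h(t,g)$ equal to $g$, to any coordinate of $\pi^*(g,\kappa_t)$, or to any coordinate of $\theta^*(g,\kappa_t)$. Hence $g_t$, $\pi_t^*$, and $\theta_t^*$ converge. By Step 3, $\pi_t$ and $\theta_t$ converge to the same limits.

*Step 5: The limit $(\pi,g)$ is a solution.* By continuity, $t\,f(t,g_t)\to F(\pi,g)$. If this limit were nonzero, $g_t$ would diverge, because $\sum_t\zeta_t$ converges. So the surplus is zero.

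By Theorem 2, $\pi_t^*$ is the Boltzmann policy for $U^{\pi_t^*,g_t}$. An action whose value falls short of the best by $x$ has probability at most $e^{-\kappa_tx}$, so it contributes at most $1/\kappa_t$ to (1). The defect is continuous by Lemma 1(c), so every defect of $(\pi,g)$ is zero. Theorem 2 and the same continuity identify the limiting tables.

Finally, $\rho_t-\rho(\pi_t)$ and $\tau_t-\tau(\pi_t)$ are martingale differences with bounded variances. By the strong law, the realized reward rate tends to $\rho(\pi)/\tau(\pi)=g$. **End of Proof.**

The theorem has three immediate consequences. First, a recursively gain-optimal policy always exists. It arises as a limit of Boltzmann responses, much as in the logit equilibria of McKelvey and Palfrey (1995).

Second, taking $d\equiv0$ gives Dietterich's conclusion, for our updates and schedules, without his assumptions on ties and boundedness. The limit may randomize among tied actions.

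Third, suppose there are no pseudo-rewards and the exit distributions below the root do not depend on the policy. Seri and Tadepalli showed that under such a condition recursive and hierarchical gain-optimality coincide. In our notation, induction on the level gives $V_i^{\pi',g}\le V_i^{\pi,g}$ for every $\pi'$, and so $F(\pi',g)\le0$. In this case MAXQ-G converges to a hierarchical policy of maximum gain.

## 5 Learning from Polynomially Many Samples

Theorem 3 is asymptotic, and the Lipschitz bounds in its proof grow exponentially with the depth. We now show that the sample cost of the problem does not. In this section, the learner may start any subtask in any of its active states. It knows $H$ and a bound $G\ge1$ on the absolute value of every gain. Let $m$ be the number of triples $(i,s,a)$ with $s\in S_i$ and $a\in A_i(s)$.

Call $(\pi,g)$ an *$\epsilon$-solution* if every defect is at most $\epsilon$ and $|F(\pi,g)|\le\epsilon$. Each node is then within $H\epsilon$ of its local optimum, and $g$ is within $\epsilon/\tau_{\min}$ of the gain.

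Bisection on the gain is a standard device, which Infante et al. (2024) apply to linearly-solvable hierarchies. Here it is not enough, because the surplus of the greedy policy can jump across zero, as it does in Theorem 1. Our remedy is to continue the bisection inside the jump, one level at a time.

Regard the price as *layer* 0 of a candidate $(\pi,g)$, and the policies at level $\ell$ as layer $\ell$. Put $\eta=\epsilon/3$ and $\omega=\epsilon/(3L)$. Given layers $0,\ldots,\ell$, the subroutine Complete learns the remaining layers so that their nodes have defect at most $\eta$. It also estimates the surplus of the result to within $\eta$. We implement it in the proof below. *Nested bisection* is the following procedure.

1. Obtain $x^+$ by completing the price $-G$, and $x^-$ by completing the price $G$.

2. For each stage $\ell=0,\ldots,D$, repeat the following $\lceil\log_2(2G/\omega)\rceil$ times. Average $x^+$ and $x^-$ on layers $0,\ldots,\ell$, and complete the result. The new candidate replaces $x^+$ if its estimated surplus is nonnegative, and replaces $x^-$ otherwise.

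3. Return $x^+$.

**Theorem 4** *For $\epsilon,\delta\in(0,1)$, nested bisection returns an $\epsilon$-solution with probability at least $1-\delta$. It stores $\tilde O(m)$ numbers, and its expected number of primitive steps is*
$$\tilde O\big(D\,m\,G^2H^6/\epsilon^2\big),$$
*where $\tilde O$ hides powers of $\log(DmGH/\epsilon\delta)$.*

**Proof:** Suppose first that every call to Complete succeeds. Then $F(x^+)\ge-\eta$ and $F(x^-)\le\eta$ at all times. This holds initially by the choice of $G$, and the replacement rule preserves it.

Each repetition in stage $\ell$ halves the distance between the two candidates on layers $0,\ldots,\ell$. At the end of that stage, this distance is at most $\omega$. After the last stage, Lemma 1(c) gives

$$-\eta\le F(x^+)\le\eta+L\omega\le\epsilon.$$

Now fix a node $i$ at level $\ell\ge1$, and let $u^+$ and $u^-$ be the candidates at the start of stage $\ell$. Both were created before that stage, so their layer $\ell$ was produced by Complete. Node $i$ thus has defect at most $\eta$ in each. The two candidates are within $\omega$ of each other on the layers below $\ell$.

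All later candidates are formed by averaging on at least layers $0,\ldots,\ell$. On these layers, the output is therefore a convex combination of $u^+$ and $u^-$. Its values $U_i$ depend only on the layers below $\ell$, so they differ from those of $u^+$ and $u^-$ by at most $L\omega$. Measured against the output's $U_i$, the policies of node $i$ in $u^+$ and $u^-$ each have defect at most $\eta+2L\omega=\epsilon$. Expression (1) is convex in $\pi_i$, so their mixture satisfies the same bound. In particular, errors do not accumulate across levels.

We implement Complete by phased Q learning (Kearns & Singh, 1999), treating nodes in order of level. At node $i$, start from $\hat U_0=0$. To obtain $\hat U_{k+1}(s,a)$, use fresh executions of $a$ from $s$ to estimate the mean of

$$(\text{net reward during }a)+R_i(s'|s,a)+\tilde R_i(s')+\max_{a'}\hat U_k(s',a')$$

to within $\xi=\eta/(4H)$. The maximum is taken to be zero on $T_i$, and the estimate is clipped to $[-B,B]$. Induction with Lemma 1(b) gives

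$$|\hat U_k(s,a)-U_i(s,a)|\le(\xi+\gamma^kB)\,w_i(s).$$

After $\lceil H\log(4BH/\eta)\rceil$ phases, the error is at most $\eta/2$, so the greedy policy has defect at most $\eta$. The surplus is then estimated from fresh episodes.

Every sampled quantity has variance $O(B^2)$ by Lemma 1(a). The median-of-means estimator attains accuracy $\xi$ with failure probability $\delta'$ from $O(B^2\xi^{-2}\log(1/\delta'))$ independent samples (Lugosi & Mendelson, 2019). Take $\delta'$ to be $\delta$ divided by the total number of estimates, and apply the union bound.

Each execution takes at most $H$ expected steps, so one call to Complete costs $\tilde O(mB^2H^4/\epsilon^2)$ steps. There are $\tilde O(D)$ calls, and $B=O(GH)$. Only three candidates, two tables $\hat U$, and the group means of one estimator are stored at any time. **End of Proof.**

The dependence on $m$ and $\epsilon$ is optimal up to logarithms. A hierarchy of depth one already contains the problem of finding an $\epsilon$-best arm among $m$, which requires $\Omega(m/\epsilon^2)$ samples (Mannor & Tsitsiklis, 2004). We have not optimized the power of $H$.

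## 6 Concluding Remarks

We have extended the MAXQ convergence theorem from total reward to reward per unit time, and removed its assumptions about ties and bounded tables. The algorithm stores one number more than MAXQ-Q. It converges to a single policy even when that policy must randomize at every level below the root. A second procedure finds approximate solutions at a sample cost nearly linear in the depth and the table size.

Both results rest on the fact that only one number flows down the hierarchy. Given the price, the subtasks can be solved from the bottom up. The remaining problem is one-dimensional, which makes both the crossing argument and the bisection possible.

Some limitations remain. Theorem 3 covers fewer schedules than Dietterich's theorem and gives no rate, while Theorem 4 needs a simulator. Our termination assumption is no stronger than his, but it is stronger than the weak communication that suffices when the subtask policies are fixed. Whether it can be relaxed when all levels learn together is open.
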